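# Levin NP-Hardness of Computational Gap Learning under Obfuscation and Incompressibility

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldberg, Juvekar, and Kabanets (ECCC 2026) conditionally rule out Levin NP-hardness reductions for full-support learning with a fixed polynomial gap. They ask whether the same can be done for Computational Gap Learning (CGL), where the examples need not have full support. We show that, for every fixed polynomial gap, CGL *is* NP-hard under deterministic polynomial-time Levin reductions, assuming that

- (CRYPTOGRAPHY) polynomially secure indistinguishability obfuscation ($i\mathcal O$) exists, and
- (INCOMPRESSIBILITY) there is an exponentially hard incompressible problem in the sense of Bitansky and Lin (TCC 2018). An exponentially secure keyless multi-collision-resistant hash function suffices.

The reduction depends on the gap. With subexponential versions of both assumptions, we obtain every subexponential gap in subexponential time.

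For hypotheses smaller than the example length $m$, one-way functions can replace incompressibility. Assuming only $i\mathcal O$ and one-way functions, for every sufficiently small $\delta>0$, distinguishing circuit size $m^{\delta}$ from $m^{1-\delta}$ is NP-hard under honest deterministic polynomial-time Levin reductions. Under the same assumptions, the full-support version of this problem has no such reduction.

# 1 Introduction

A Levin reduction translates witnesses as well as instances. When the target is a learning problem, a satisfying assignment must yield a small hypothesis that fits the examples. Conversely, every reasonably small and reasonably accurate hypothesis must yield a satisfying assignment.

Obfuscation is an obstacle to the second requirement. Mazor and Pass [MP24] observed that all witnesses for an instance of the Minimum Circuit Size Problem compute the same function. An obfuscated witness therefore does not reveal which assignment produced it. Under cryptographic assumptions, this excludes Levin reductions once the gap between the two size bounds exceeds the overhead of the obfuscator.

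**Learning with and without full support.** An instance of Computational Gap Learning [ABX08] is a circuit $\mathcal E$ that samples labeled examples $(x,b)\in\{0,1\}^m\times\{0,1\}$. We write $\mathsf{CGL}[s,S,\varepsilon]$ for the problem of distinguishing two cases: some circuit of size $s(m)$ fits all the examples, or every circuit of size $S(m)$ has agreement below $1/2+\varepsilon(m)$. The *gap* is a function $G$ with $S=G(s)$. The problem $\mathsf{Total\text{-}Learn}$ adds the promise that every $x$ has positive probability.

Goldberg, Juvekar, and Kabanets [GJK26, Theorem 43] extended the Mazor–Pass barrier to Total-Learn. Assuming subexponentially secure $i\mathcal O$ and one-way functions, one fixed polynomial gap excludes even randomized subexponential-time Levin reductions. They asked whether Levin reductions can also be ruled out for a polynomial-gap version of CGL [GJK26, Section 7].

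We give conditional constructions of these reductions for every fixed polynomial gap. Under our assumptions, their impossibility theorem becomes false when the full-support promise is removed.

## 1.1 Our Results

Besides $i\mathcal O$ and one-way functions, we use one further assumption.

**Incompressible problems.** Bitansky and Lin [BL18] call an efficiently recognizable set $W_\lambda\subseteq\{0,1\}^\lambda$ *incompressible* if it is large, yet a time-bounded program of length $\sigma$ can print only $\mathsf{poly}(\sigma)$ of its elements. A large fiber of a keyless multi-collision-resistant hash function [BKP18] is an example. We consider polynomial, subexponential, and exponential resource bounds (Definition 7). This assumption is not known to follow from those of [GJK26].

**Theorem 1** (Levin NP-hardness of CGL)**.** *Assume that polynomially secure $i\mathcal O$ exists. For all polynomials $s\le S$ and $1/\varepsilon$, the problem $\mathsf{CGL}[s,S,\varepsilon]$ is NP-hard under*

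1. *deterministic polynomial-time Levin reductions, if an exponentially incompressible problem exists;*
2. *deterministic quasipolynomial-time Levin reductions, if a subexponentially incompressible problem exists;*
3. *Levin reductions computed by polynomial-size circuits, if a polynomially incompressible problem exists.*

*If the $i\mathcal O$ is subexponentially secure, then item 2 extends to all subexponential $S$ and $1/\varepsilon$, with subexponential running time.*

Thus an assumption that excludes polynomial-time Levin reductions to CGL at some fixed polynomial gap would refute either $i\mathcal O$ or exponential incompressibility.

The next theorem concerns hypotheses too small to read a whole example. It needs no incompressibility. In particular, it holds under the two assumptions of [GJK26], which imply one-way functions by their Theorem 3.

**Theorem 2** (Separating CGL from Total-Learn)**.** *Assume that polynomially secure $i\mathcal O$ and one-way functions exist. Let $1/\varepsilon$ be any polynomial.*

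1. *For every $\delta\in(0,1/2)$, the problem $\mathsf{CGL}[m^\delta,m^{1-\delta},\varepsilon]$ is NP-hard under honest deterministic polynomial-time Levin reductions.*
2. *For every sufficiently small $\delta>0$, the problem $\mathsf{Total\text{-}Learn}[m^\delta,m^{1-\delta},\varepsilon]$ is not NP-hard under such reductions.*

Theorem 1 also survives several restrictions on the instances.

**Corollary 3** (Restricted instances)**.** *Under the assumptions of Theorem 1(1), its conclusion holds with any one of the following restrictions.*

1. *The distribution is uniform over an explicitly given list of labeled examples.*
2. *The support contains all but a $2^{-m^{\Omega(1)}}$ fraction of the strings $x\in\{0,1\}^m$.*
3. *No string receives both labels, even in no-instances. For this item, assume also that there is no infinitely-often polynomially optimal propositional proof system.*

The problem in item 3 is the partial implicit MCSP of [GJK26], denoted $\mathsf{Gap\text{-}ImpMCSP}^*$.

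## 1.2 Comparison to Related Work

**Half-Levin reductions.** The large-gap reductions of [GK25; GJK26] map assignments to hypotheses, but provide no map back. The unconditional hardness results of [Hir22; GK25] have subpolynomial gaps. To our knowledge, Levin reductions from SAT to CGL with arbitrarily large polynomial gaps were previously known only from extractable witness encryption, which assumes the required recovery algorithm outright.

**Extractable witness encryption.** By [GJK26, Theorem 52], extractable witness encryption corresponds to a *single* polynomial-time Levin reduction that works for *all* polynomial gaps. Garg, Gentry, Halevi, and Wichs [Gar+17] gave evidence against that primitive. Their attack uses an obfuscated decryptor that generates fresh witnesses internally.

Our reductions are chosen after the gap, and they run for more than $S$ steps. They make it expensive to use many different witnesses, so that such a decryptor does not fit in size $S$.

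**Extraction from $i\mathcal O$.** Boyle, Chung, and Pass [BCP14] showed that $i\mathcal O$ permits extraction when there are polynomially many witnesses. Isolating a witness does not extend this to a Levin reduction from SAT, because the assignment handed to the witness map would usually be discarded. Our reductions accept every satisfying assignment, even when there are exponentially many.

## 1.3 Our Techniques

An example labeled 1 contains an obfuscated program that accepts a satisfying assignment $w$ when it is accompanied by certain *keys*. An example labeled 0 contains an obfuscated program that accepts nothing. There is a pool of keys, much larger than $S$, and an expander assigns a few of them to each binary string. The program demands the keys of *every prefix* of $w$.

Consider a hybrid program that accepts only assignments $w\ge t$. As $t$ moves from $0$ to $2^n$, the acceptance probability of a good hypothesis drops noticeably. We must show that this drop is not spread over exponentially many values of $t$.

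If the hypothesis lacks one key of a prefix $p$, then $t$ can cross the entire subtree below $p$ with little effect. By expansion, a small hypothesis has all the keys of only a few prefixes. Hence a noticeable drop occurs at a single leaf of a small tree. That leaf satisfies the formula.

**Proof sketch of Theorem 2.** For item 1, the keys are pseudorandom and are written in the example. A hypothesis lacks a key if it does not read it.

For item 2, the Mazor–Pass attack needs a change. Obfuscating on all $m$ variables is too costly. Obfuscating only on the variables that a circuit reads may reveal its witness. We use many witnesses to find a small set of variables that depends on none of them in particular.

**Proof sketch of Theorem 1.** Now the hypothesis can read the whole example, so we take the keys from an incompressible set. The witness map hard-wires the few keys it needs. From any prefix with a noticeable drop, a second search extracts that prefix's keys. If there were many such prefixes, the hypothesis would be a short description of many elements of the set.

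## 1.4 Further Related Work

Several ingredients are borrowed. Threshold hybrids over witnesses come from [GLW14; BCP14], and the search for jumps follows [BCP14; NWZ16]. Keys on the nodes of a binary tree appear in broadcast encryption [NNL01]. Large key pools appear in bounded-retrieval cryptography [Dzi06]. Charging a hypothesis for the keys it uses is central to [Hir22].

We also use punctured programming [SW14] and the random thresholds of reproducible heavy-hitter algorithms [Imp+22]. The new step is to attach expander-selected keys to witness prefixes, so that a bound on hypothesis size forces extraction. See [GNO26] for a recent survey of learning and meta-complexity.

**Remainder of the paper.** Section 2 collects definitions and tools. Section 3 proves Theorem 2(1) and Theorem 1. Section 4 proves Theorem 2(2), and Section 5 proves Corollary 3. Section 6 lists open questions.

# 2 Preliminaries

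## 2.1 Basics

As in [GJK26], a *polynomial* parameter has the form $m^c$ with $c\ge1$, and a *subexponential* parameter is at most $2^{m^{o(1)}}$. Parameters are assumed computable in time polynomial in their argument and value.

Circuits have fan-in two. Size counts the gates and the input variables that are read, so a circuit of size $S$ reads at most $S$ variables. We regard a formula of length $n$ as having $n$ variables. Short formulas can be padded, so we always take $n$ sufficiently large.

**Definition 4** (CGL and Total-Learn)**.** Let $\mathcal E$ be a $\mathsf{poly}(m)$-size sampler over $\{0,1\}^m\times\{0,1\}$. A circuit $C$ is

- a *strong witness* if $|C|\le s(m)$ and $\Pr_{(x,b)\sim\mathcal E}[C(x)=b]=1$;
- a *weak witness* if $|C|\le S(m)$ and $\Pr_{(x,b)\sim\mathcal E}[C(x)=b]\ge 1/2+\varepsilon(m)$.

Yes-instances of $\mathsf{CGL}[s,S,\varepsilon]$ have a strong witness. No-instances have no weak witness. In $\mathsf{Total\text{-}Learn}[s,S,\varepsilon]$, every $x\in\{0,1\}^m$ must also have positive probability.

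**Definition 5** (Levin reduction; cf. [GJK26, Definition 5])**.** A deterministic Levin reduction from SAT to either problem is a triple $(f,g,h)$ such that:

1. $f(\varphi)$ is an instance of the problem.
2. **(Witness mapping)** If $\varphi(w)=1$, then $g(\varphi,w)$ is a strong witness for $f(\varphi)$.
3. **(Witness recovery)** If $C$ is a weak witness for $f(\varphi)$, then $h(\varphi,C)$ satisfies $\varphi$.

It is *honest* if the example length satisfies $m\ge|\varphi|^{\Omega(1)}$.

Conditions 2 and 3 imply that $f$ is a many-one reduction.

## 2.2 Cryptography

All security is against non-uniform circuits. Two distributions are *$\nu$-indistinguishable* if no circuit of size at most $1/\nu$ distinguishes them with advantage $\nu$ or more.

**Definition 6** ($i\mathcal O$ [Bar+12])**.** An obfuscator is a randomized polynomial-time algorithm that maps $(P,1^n)$ to a circuit equivalent to $P$. It is *polynomially* (resp. *subexponentially*) secure if the following holds for every polynomial (resp. subexponential) $q$, every polynomial size bound, and all large $n$. Any two equivalent circuits with the same inputs and the same size, within that bound, have $1/q(n)$-indistinguishable obfuscations.

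One-way functions imply the following standard tools; see [Gol04; Rom90; SW14].

- A pseudorandom generator $\mathsf{PRG}:\{0,1\}^n\to\{0,1\}^{2n}$.
- A puncturable pseudorandom function $F_k:\{0,1\}^n\to\{0,1\}^n$. The punctured key $k\{j\}$ evaluates $F_k$ everywhere except at $j$, and $F_k(j)$ is pseudorandom given $k\{j\}$.
- A stateless, perfectly correct signature scheme that is existentially unforgeable under chosen-message attack.

## 2.3 Incompressibility

**Definition 7** (Incompressible problem, after [BL18])**.** Let $W_\lambda\subseteq\{0,1\}^\lambda$ be the set accepted by a $\mathsf{poly}(\lambda)$-size circuit $V_\lambda$ that can be constructed in time $2^{O(\lambda)}$. For an integer $\kappa\ge1$, the family $W$ is *$(t,\kappa)$-incompressible* if, for all large $\lambda$:

1. $|W_\lambda|\ge t(\lambda)$.
2. For every $\sigma\ge\lambda$, no randomized program of length at most $\sigma$ prints more than $\sigma^\kappa$ distinct elements of $W_\lambda$ within $t(\lambda)$ steps with probability at least $1/2$.

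The family is *polynomially incompressible* if one $\kappa$ works for every polynomial $t$. It is *subexponentially* (resp. *exponentially*) *incompressible* if some $\kappa$ works for $t=2^{\lambda^\gamma}$ (resp. $t=2^{\gamma\lambda}$), for some $\gamma\in(0,1)$.

For example, let $H:\{0,1\}^\lambda\to\{0,1\}^{\lfloor\lambda/2\rfloor}$ be computable in polynomial time, and let $t\le2^{\lambda/2}$. Suppose that no program as in item 2 finds more than $\sigma^\kappa$ inputs with a common hash value. This is keyless multi-collision resistance [BKP18], scaled to time $t$. Then the first largest fiber of $H$ is $(t,\kappa)$-incompressible.

## 2.4 Expanders and Derandomization

Let $\{0,1\}^{\le n}$ denote the strings of length at most $n$, including the empty string $\Lambda$. We use the following weakening of the Guruswami–Umans–Vadhan expander.

**Lemma 8** ([GUV09])**.** *Fix $\alpha>0$. For all $n$ and $2\le K\le2^n$, there is a map $\Gamma:\{0,1\}^{\le n}\times[d]\to[M]$, computable in time $\mathsf{poly}(n)$, with*
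$$d=O(n^{2+2/\alpha})\qquad\text{and}\qquad M\le d^2K^{1+\alpha}.$$
*For any $K$ distinct strings $p$, the sets $\Gamma(p)=\{\Gamma(p,a):a\in[d]\}$ have a union of size at least $K/2$.*

**Lemma 9** ([Uma03])**.** *There are a constant $e$ and a deterministic polynomial-time algorithm with the following property. Given $1^Z$ and a truth table of circuit complexity at least $Z^e$, it outputs a list of $Z$-bit strings. For every circuit of size at most $Z$, the fraction of the list that it accepts is within $1/Z$ of its acceptance probability on a uniform input.*

## 2.5 Jumps on a Tree

Identify $\{0,1\}^\ell$ with $\{0,\dots,2^\ell-1\}$, and call its elements *leaves*. The leaves extending a string $p\in\{0,1\}^{\le\ell}$ form an interval $[\mathrm{lo}(p),\mathrm{hi}(p))$. Given $\Phi:\{0,\dots,2^\ell\}\to[0,1]$, define the *jump* at $p$ by
$$J(p)=\Phi(\mathrm{lo}(p))-\Phi(\mathrm{hi}(p)).$$
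Jumps may be negative. A string counts as a prefix of itself.

The *frontier* of a prefix-closed set $T$ consists of the leaves in $T$, together with the strings outside $T$ whose proper prefixes all lie in $T$.

**Fact 10.** *The frontier of $T$ has at most $|T|+1$ members, and their jumps sum to $J(\Lambda)$.*

*Proof.* Start with $\{\Lambda\}$, and repeatedly replace a non-leaf member of $T$ by its two children. Each replacement adds one member. It preserves the sum because $J(p)=J(p0)+J(p1)$. □

The procedure $\mathsf{Explore}(\tau,L)$ *tests* a string by estimating its jump to within $\tau$. It *keeps* the string if the estimate is at least $2\tau$. It tests $\Lambda$ first, and then the children of kept strings. It stops when it has kept $L$ strings or has nothing left to test. It makes at most $2L+1$ tests.

Let $T_\tau$ be the set of strings all of whose prefixes have jump at least $\tau$.

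**Lemma 11.** *If all estimates are accurate, then $\mathsf{Explore}(\tau,L)$ keeps only members of $T_\tau$. If, moreover, it keeps fewer than $L$ strings, then*

1. *it keeps every member of $T_{3\tau}$, and*
2. *it keeps a leaf, provided that $J(\Lambda)\ge3\tau L$.*

*Proof.* Kept strings have jump at least $\tau$ and form a prefix-closed set. Rejected strings have jump less than $3\tau$. If fewer than $L$ strings are kept, then every child of a kept string is tested, and item 1 follows by induction on length. If also no leaf is kept, the frontier of the kept set consists of at most $L$ rejected strings. Fact 10 then gives $J(\Lambda)<3\tau L$. □

# 3 NP-Hardness under Levin Reductions

## 3.1 Sublinear Hypotheses

*Proof of Theorem 2(1).* Decreasing $\delta$ strengthens the claim, so assume that $\delta$ is rational. Let $|\varphi|=n$. Put $m=n^c$, for an integer $c$ chosen below, and $K=\lceil4m^{1-\delta}\rceil$. Take $\Gamma$ from Lemma 8 with $\alpha=\delta$. For large $n$ we may regard $[M]$ as a subset of $\{0,1\}^n$.

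For a key $k$ and a threshold $0\le t\le2^n$, define a circuit $P_{k,t}$. Its input is $w\in\{0,1\}^n$ together with strings $u_{i,a}\in\{0,1\}^n$, for $0\le i\le n$ and $a\in[d]$. It accepts exactly when $w\ge t$, $\varphi(w)=1$, and
$$\mathsf{PRG}(u_{i,a})=\mathsf{PRG}\big(F_k(\Gamma(w_{\le i},a))\big)\quad\text{for all }i,a.$$
Pad these circuits, and their punctured versions below, to a common size. Since $K\le2^n$, this size can be a polynomial in $n$ whose exponent does not depend on $c$.

Let $X_t$ be the distribution of
$$\big(i\mathcal O(P_{k,t},1^n),\ F_k(1),\dots,F_k(M)\big)$$
for a fresh key $k$, padded with zeros to length $m$. The sampler $f(\varphi)$ picks a uniform label $b$. It draws $x$ from $X_0$ if $b=1$, and from $X_{2^n}$ if $b=0$.

**Witness mapping.** The circuit $g(\varphi,w)$ evaluates the obfuscated program on $w$, taking $u_{i,a}$ from block $\Gamma(w_{\le i},a)$ of the example. If $\varphi(w)=1$, it always outputs $b$.

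There is a constant $c_1$, independent of $c$, such that $n^{c_1}$ bounds the size of this circuit, the length of the obfuscation, and $nd^2$. Before padding, an example has length at most
$$n^{c_1}(1+K^{1+\delta})=O(n^{c_1}m^{1-\delta^2}).$$
Choose $c>c_1/\delta^2$. Then the example fits in $m$ bits, and $|g(\varphi,w)|\le m^\delta$.

**Witness recovery.** Let $C$ be a weak witness. Let $R\subseteq[M]$ be the set of blocks of which $C$ reads at least one bit. Call $p$ *covered* if $\Gamma(p)\subseteq R$. Since $|R|\le m^{1-\delta}<K/2$, fewer than $K$ strings are covered.

Let $T$ be the set of strings all of whose prefixes are covered. The algorithm $h$ lists $T$ by depth-first search and outputs a leaf of $T$ that satisfies $\varphi$. This takes polynomial time. It remains to show that such a leaf exists.

Put $\Phi(t)=\Pr[C(X_t)=1]$. The agreement of $C$ is $1/2+J(\Lambda)/2$, so $J(\Lambda)\ge2\varepsilon(m)$. Because security is non-uniform, the negligible bounds below hold simultaneously for all $\varphi$, $C$, and $p$.

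**Claim 12.** *If $p$ is not covered, or $p$ is a leaf with $\varphi(p)=0$, then $|J(p)|$ is negligible in $n$.*

*Proof of Claim 12.* In the second case, $P_{k,\mathrm{lo}(p)}$ and $P_{k,\mathrm{hi}(p)}$ are equivalent for every $k$. Fix $k$ and apply $i\mathcal O$ security.

In the first case, choose $j\in\Gamma(p)\setminus R$. Since $C$ does not read block $j$, we may replace that block by zeros. Let $P'_{t,z}$ act like $P_{k,t}$, except that it uses $k\{j\}$ at indices other than $j$, and a hard-wired string $z$ in place of $\mathsf{PRG}(F_k(j))$. For each $t\in\{\mathrm{lo}(p),\mathrm{hi}(p)\}$, modify $X_t$ in three steps.

1. Obfuscate $P'_{t,z}$ with $z=\mathsf{PRG}(F_k(j))$. This circuit is equivalent to $P_{k,t}$. The example can now be generated from $k\{j\}$ and $z$.
2. Replace $z$ by $\mathsf{PRG}(v)$ for uniform $v$.
3. Replace $z$ by a uniform string of length $2n$.

Each step changes the acceptance probability of $C$ negligibly, by the security of $i\mathcal O$, $F$, and $\mathsf{PRG}$ respectively.

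After step 3, $z$ lies outside the range of $\mathsf{PRG}$ with probability at least $1-2^{-n}$. In that event $P'_{t,z}$ rejects every $w$ extending $p$. The circuits for the two values of $t$ are then equivalent, and one more use of $i\mathcal O$ security proves the claim. □

If no leaf of $T$ satisfied $\varphi$, Claim 12 would apply to every member of the frontier of $T$. Fact 10 would give $J(\Lambda)\le K\cdot\mathsf{negl}(n)<2\varepsilon(m)$, a contradiction. □

## 3.2 Hypotheses That Read the Whole Example

All parts of Theorem 1 follow from one construction. Its example length does not grow with the bound $N$ on hypothesis size.

**Theorem 13.** *Fix an obfuscator, a family $W$ with circuits $V_\lambda$ as in Definition 7, and $\kappa$. There are integers $c_1,c\ge1$ for which the following holds. Put $m=n^{c_1}$, and let $N=N(n)\ge m$ and $\log n\le\lambda=\lambda(n)\le n$. Assume that, for all large $n$,*

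1. (CRYPTO) *the obfuscator provides $N^{-c}$-indistinguishability at security parameter $n$, and*
2. (INCOMPRESSIBILITY) *$t(\lambda)\ge N^c$, where $W$ is $(t,\kappa)$-incompressible.*

*Then there is a deterministic Levin reduction from formulas of length $n$ to CGL with example length $m$, size bounds $m$ and $N$, and advantage $1/N$. It runs in time $N^{O(1)}$, given a table of length $N^{O(1)}$. The table can be computed from $(n,N,\lambda)$ in time $2^{O(\lambda)}$.*

*Proof.* We choose $c$ last. None of the exponents hidden in $N^{O(1)}$ below depends on it. Note that
$$N^c\le t(\lambda)\le|W_\lambda|\le2^\lambda\le2^n.$$

Put $\nu=N^{-c}$, $\sigma=N^2$, and $K=4\sigma^\kappa$. Take $\Gamma$ from Lemma 8 with $\alpha=1$, and round $M$ up to a power of two. Put $B=2M^2$. All of $K,d,M,B$ are $N^{O(1)}$.

**The keys.** Let $U$ consist of the first $B$ elements of $W_\lambda$, and let $u^*$ be the largest of them. Membership in $U$ can be tested using only $V_\lambda$ and $u^*$.

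We need a succinct map $\eta:\{0,1\}^\lambda\to[M]$ with $\eta(U)=[M]$. Affine maps over $\mathbb F_2$ with a Toeplitz matrix form a pairwise independent family, and have descriptions of at most $3\lambda$ bits. By Chebyshev's inequality, a random such map misses a given value on $U$ with probability at most $M/B$. It misses some value with probability at most $M^2/B=1/2$. So exhaustive search finds a suitable $\eta$ in time $2^{O(\lambda)}$.

The table contains the parameters, $V_\lambda$, $U$, and $\eta$. One more entry is added at the end of the proof.

**The instance.** Consider $w\in\{0,1\}^n$ and strings $u_{i,a}\in\{0,1\}^\lambda$, for $0\le i\le n$ and $a\in[d]$. Call $(w,u)$ *valid* if $\varphi(w)=1$ and
$$u_{i,a}\in U\quad\text{and}\quad\eta(u_{i,a})=\Gamma(w_{\le i},a)\qquad\text{for all }i,a.$$
For $0\le y\le2^n$, let $P_y$ accept the valid pairs with $w\ge y$.

The analysis also uses circuits $Q^{p,a}_z$, for $p\in\{0,1\}^{\le n}$, $a\in[d]$, and $0\le z\le2^\lambda$. Such a circuit accepts the valid pairs for which
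$$w\ge\mathrm{hi}(p),\qquad\text{or}\qquad w\text{ extends }p\text{ and }u_{|p|,a}\ge z.$$

Since $\lambda\le n$ and $K\le2^n$, all these circuits can be padded to one size, a fixed polynomial in $n$. Encode their obfuscations by strings of a common length. Choose $c_1$ so that $m/2$ bounds this length, the size of a universal circuit evaluating such an encoding, and the description lengths of $\varphi$, $V_\lambda$, $u^*$, and $\eta$. Pad the encodings with zeros to length $m$.

The sampler $f(\varphi)$ picks a uniform label $b$. It outputs an obfuscation of $P_0$ if $b=1$, and of $P_{2^n}$ if $b=0$.

**Witness mapping.** Given a satisfying $w$, the algorithm $g$ finds strings $u_{i,a}\in U$ that make $(w,u)$ valid. They exist because $\eta(U)=[M]$. It outputs the universal circuit with $(w,u)$ hard-wired. This circuit has size at most $m/2$ and always outputs $b$.

**Witness recovery.** Let $C$ have size at most $N$ and agreement at least $1/2+1/N$. For a circuit $P$, let $A(P)$ be the probability that $C$ accepts an obfuscation of $P$. If $P$ and $P'$ are equivalent and have our common size, then $|A(P)-A(P')|\le\nu$.

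Let $J$ be the jump function of $\Phi(y)=A(P_y)$. Then $J(\Lambda)\ge2/N$. Put $\tau=1/(2NK)$.

The algorithms in the next two claims receive $C$, $\varphi$, $V_\lambda$, $u^*$, $\eta$, and the numerical parameters. They do not receive the list $U$. They estimate values of $A$ by sampling. By Hoeffding's inequality, $N^{O(1)}$ samples give each required accuracy with failure probability at most $2^{-N}$.

**Claim 14.** *Given also $p$ with $J(p)\ge\tau/3$ and $a\in[d]$, one can find $u\in U$ with $\eta(u)=\Gamma(p,a)$ in time $N^{O(1)}$, provided that all estimates are accurate.*

*Proof of Claim 14.* Let $J'$ be the jump function of $z\mapsto A(Q_z^{p,a})$, on the tree of depth $\lambda$. The circuit $Q_0^{p,a}$ is equivalent to $P_{\mathrm{lo}(p)}$, and $Q_{2^\lambda}^{p,a}$ is equivalent to $P_{\mathrm{hi}(p)}$. Put
$$L=(\lambda+1)B+1\qquad\text{and}\qquad\tau'=\frac{\tau}{12L}.$$
For large enough $c$, we have $\nu<\tau'$ and
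$$J'(\Lambda)\ge\tau/3-2\nu\ge\tau/4=3\tau'L.$$

Suppose that $J'(q)\ge\tau'$. Then $Q^{p,a}_{\mathrm{lo}(q)}$ and $Q^{p,a}_{\mathrm{hi}(q)}$ are not equivalent. They can differ only on a valid pair in which $w$ extends $p$ and $u_{|p|,a}$ extends $q$. Hence $q$ is a prefix of some $u\in U$ with $\eta(u)=\Gamma(p,a)$.

There are fewer than $L$ such prefixes. By Lemma 11, $\mathsf{Explore}(\tau',L)$ applied to $J'$ keeps fewer than $L$ strings, and therefore keeps a leaf. That leaf is the required $u$. □

**Claim 15.** *For the jump function $J$, we have $|T_\tau|<K$.*

*Proof of Claim 15.* Suppose otherwise, and consider the following randomized program.

1. Run $\mathsf{Explore}(\tau/3,K)$ on $J$.
2. Apply Claim 14 to every kept string $p$ and every $a\in[d]$.
3. Print the distinct strings found in step 2.

The program makes $N^{O(1)}$ estimates, so with probability at least $1/2$ all are accurate. Assume that they are.

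Step 1 keeps $K$ strings. Indeed, if it kept fewer, Lemma 11(1) would force it to keep all of $T_\tau$, which has at least $K$ members. Every kept string has jump at least $\tau/3$.

By Lemma 8, the values $\Gamma(p,a)$ in step 2 include at least $K/2$ distinct indices. The program finds an element of $U$ with each of these $\eta$-values. It therefore prints at least $K/2>\sigma^\kappa$ distinct elements of $W_\lambda$.

With its inputs hard-wired, the program has length $O(N\log N)\le\sigma$. Its running time is $N^{O(1)}$, which is at most $N^c\le t(\lambda)$ for large enough $c$. This contradicts incompressibility. □

The algorithm $h$ runs $\mathsf{Explore}(\tau,K)$ on $J$. With accurate estimates, it keeps only members of $T_\tau$, hence fewer than $K$ strings. Since $J(\Lambda)\ge2/N\ge3\tau K$, it keeps a leaf $w$, which it outputs. We have $J(w)\ge\tau>\nu$, so $P_w$ and $P_{w+1}$ are not equivalent. Thus $\varphi(w)=1$.

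**Derandomization.** It remains to compute the estimates of $h$ deterministically. Choose $Z=N^{O(1)}$ with $Z\ge2/\tau$, large enough that circuits of size $Z$ can do both of the following:

- run $C$ on an obfuscation of any $P_y$, given the obfuscator's coins;
- test whether $C$ labels an example correctly, given the sampler's coins.

Let $e$ be the constant of Lemma 9, taken to be an integer, and put $B'=Z^{(e+1)\kappa}+1$. Concatenate the first $B'$ elements of $W_\lambda$, and pad the result to a truth table. If this table had a circuit of size below $Z^e$, a program of length at most $Z^{e+1}$ would print all $B'$ elements in time $N^{O(1)}$. For large enough $c$, this contradicts incompressibility.

Apply Lemma 9 to this truth table, and add the resulting list to the reduction's table. Averaging over the list estimates each $\Phi(y)$ to within $\tau/2$, and hence each jump to within $\tau$. Claim 15 is a statement about the true jumps, so it applies regardless of how $h$ obtains its estimates. □

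## 3.3 Proof of Theorem 1

*Proof.* Apply Theorem 13 with $N=\lceil\max\{m,S(m),2/\varepsilon(m)\}\rceil$. Since $s(m)\ge m$, the result is a Levin reduction to $\mathsf{CGL}[s,S,\varepsilon]$. For polynomial $S$ and $1/\varepsilon$, we have $N=\mathsf{poly}(n)$, so polynomial security of the obfuscator suffices.

1. If $t=2^{\gamma\lambda}$, take $\lambda=\lceil(c/\gamma)\log N\rceil=O(\log n)$. The table is computable in polynomial time.
2. If $t=2^{\lambda^\gamma}$, take $\lambda=\lceil(c\log N)^{1/\gamma}\rceil$. The table is computable in quasipolynomial time.
3. If $W$ is polynomially incompressible, take $\lambda=n$ and a polynomial $t$ with $t(n)\ge N^c$. Supply the table as advice.

Finally, if $S$ and $1/\varepsilon$ are subexponential, then $N=2^{n^{o(1)}}$. Subexponentially secure $i\mathcal O$ meets the first hypothesis of Theorem 13. The choice in item 2 gives $\lambda=n^{o(1)}$, so the total time is subexponential. □

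# 4 Conditional Impossibility with Full Support

*Proof of Theorem 2(2).* Fix $c$ such that, for all large $s$, obfuscating a circuit of size $5s$ on at most $2s$ inputs with security parameter $s$ gives size at most $s^c$. Let $\delta\le1/(c+1)$. Suppose that $(f,g,h)$ is an honest deterministic polynomial-time Levin reduction to $\mathsf{Total\text{-}Learn}[m^\delta,m^{1-\delta},\varepsilon]$. We forge signatures.

Generate signature keys with security parameter $n$. By the Cook–Levin construction, the verification key gives a formula $\varphi$ whose satisfying assignments encode valid signed messages, with messages in $\{0,1\}^n$. Let $m$ be the example length of $f(\varphi)$, and put $s=\lfloor m^\delta\rfloor$. By honesty, $s$ and $n$ are polynomially related.

A *random witness circuit* is obtained by signing a uniform message and applying $g$ to the resulting assignment. By full support, all such circuits compute the same function $D$ on $\{0,1\}^m$. In particular, each of them reads every variable on which $D$ depends.

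The forger proceeds as follows.

1. Using $r=ns^2$ signing queries, draw random witness circuits $C_1,\dots,C_r$.
2. Choose $\theta$ uniformly from $\{1/2+i/(400s):0\le i<100s\}$. Let $I$ be the set of variables read by at least $\theta r$ of the circuits.
3. In $C_1$, set all variables outside $I$ to zero. Regard the result as a circuit on $I$, pad it to size $5s$, and obfuscate it with security parameter $s$.
4. Apply $h$ to the obfuscated circuit, and output the signed message that it encodes.

The set $I$ has at most $2s$ members and contains every variable on which $D$ depends. So the obfuscated circuit computes $D$ and has size at most $s^c\le m^{1-\delta}$. The output is therefore always validly signed. We show that its message is usually new.

Fix the signature keys, and let $\rho(v)$ be the probability that a random witness circuit reads $v$. Put $I_\theta=\{v:\rho(v)\ge\theta\}$. Since $\sum_v\rho(v)\le s$, this set also has at most $2s$ members, and it contains every variable on which $D$ depends.

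At most $4s$ variables have $\rho(v)\ge1/4$. Each value $\rho(v)$ is within $1/(1000s)$ of at most one possible threshold. Hence, with probability at least $0.96$, no $\rho(v)$ is that close to $\theta$. By Hoeffding's inequality, all $m$ empirical frequencies are accurate to within $1/(1000s)$, except with probability $m2^{-\Omega(n)}$. Thus
$$\Pr[I=I_\theta]\ge0.96-\mathsf{negl}(n).$$

Now change the experiment twice. First use $I_\theta$ in place of $I$. This changes the probability of outputting a queried message by at most $0.04+\mathsf{negl}(n)$. Then replace $C_1$ in step 3 by a fresh random witness circuit. The two padded circuits are equivalent and have the same inputs and size, so this changes the probability negligibly.

In the last experiment, the output is independent of the $r$ queried messages. It equals one of them with probability at most $r2^{-n}$. The original forger therefore succeeds with probability at least $0.9$, a contradiction. □

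# 5 Proof of Corollary 3

*Proof.* Start with the reduction of Theorem 1(1), in which $N\ge2/\varepsilon(m)$. Its recovery algorithm works for advantage $1/N$, so we may perturb agreement probabilities by up to $1/N$.

**Item (1).** Run the sampler on every string in the derandomization list from Theorem 13, and output the resulting examples. A strong witness fits all of them. By the choice of $Z$, every circuit of size at most $N$ has agreement on this list within $1/Z\le1/N$ of its true agreement. So the same $g$ and $h$ work.

**Item (2).** Every original example ends in $n$ zeros. With probability $2^{-n}$, let the sampler first draw a uniform $x\in\{0,1\}^m$, and output $(x,0)$ if $x$ does not end in $n$ zeros. In all other cases, let it output an original example.

The support now misses at most a $2^{-n}=2^{-m^{\Omega(1)}}$ fraction of the strings. Agreement probabilities change by at most $2^{-n}\le1/N$. The witness circuit additionally checks that the last $n$ bits are zero, and outputs 0 otherwise. Its size is $m/2+O(n)\le m$, since we may take $c_1\ge2$.

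**Item (3).** We use the disjunction argument of [GJK26, Theorem 32] and check that it preserves recovery. Define a proof system in which a refutation of $\psi$ consists of a formula $\varphi$ and two coin sequences on which $f(\varphi\vee\psi)$ gives the same string opposite labels. This system is sound: if $\psi$ is satisfiable, that sampler has a strong witness.

If there is no infinitely-often polynomially optimal proof system, then every proof system has a $\mathsf P$-uniform sequence of unsatisfiable formulas $\psi_n$ whose shortest refutations eventually exceed every polynomial in $n$ ([KP89; Ila25]; see [GJK26, Theorem 11]). Take such a sequence for our system, and map a formula $\varphi$ of length $n$ to $f(\varphi\vee\psi_n)$.

Opposite labels on one string would give a polynomial-size refutation of $\psi_n$, so they do not occur for large $n$. Since $\psi_n$ is unsatisfiable, an assignment satisfies $\varphi\vee\psi_n$ exactly when it satisfies $\varphi$. Both witness maps therefore carry over. □

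# 6 Open Questions

Can incompressibility be removed from Theorem 1, or replaced by the non-existence of optimal proof systems? Does witness encryption suffice in place of $i\mathcal O$? Is partial MCSP, with an explicit truth table as input, NP-hard under Levin reductions for every fixed polynomial gap?
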